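\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,url}
\allowdisplaybreaks
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{A Short Moment Proof of the Dynamic Sample Complexity Bound for Sequential Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential iterative hard thresholding (SIHT) estimates a sparse vector from independent subgaussian measurement matrices that arrive in phases. Mukhopadhyay proved that its error shrinks by a factor $2^T$ in $T$ iterations, with high probability, once a quantity called the dynamic sample complexity is large enough. We give a shorter proof. One even moment is bounded for each phase by counting the terms of a multinomial expansion. These bounds are multiplied, and Markov's inequality finishes the argument. The same proof shows that the sparsity term in the hypothesis needs no penalty for phases of unequal length.
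\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompressed} sensing recovers a vector in $\real^N$ with at most $K$ nonzero entries from about $K\ln(Ne/K)$ random linear measurements~\cite{FR}. Iterative hard thresholding (IHT) does so by alternating a gradient step with a truncation to $K$ entries~\cite{BD}. Mukhopadhyay~\cite{M} introduced a sequential version, SIHT, in which the measurement matrix is replaced from time to time by an independent one, possibly of another size. The main theorem of~\cite{M} guarantees recovery in terms of averages of these sizes, so some of the matrices may be far too small for offline recovery. Its proof, the only one we know of, reduces the problem to a tail bound for a weighted product of restricted isometry constants. It takes a union bound over all tuples of net points, one point per phase, and bounds each resulting random product by a weighted sum of absolute values of sums. It then develops a Bernstein-type inequality for that expression by expanding moment generating functions, splitting signs and tuning a Chernoff parameter.

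\paragraph*{Contributions}
We prove the full theorem without these steps. The observation is that the product need not be converted to a sum, since its moments already factor over the phases. What remains is one moment of $\norm{\bm\Phi\bm u}^2-1$, for one matrix and one vector, and this we estimate directly. No restricted isometry theorem, Bernstein inequality or result of~\cite{M} is assumed.

The individual tools are not new. The estimate for one IHT step is Foucart's~\cite{F}. Nets of sparse vectors go back to~\cite{BDDW,MPT} and are also used in~\cite{M}. Our moment bound is a form of Bernstein's inequality, obtained by the classical devices of symmetrization and multinomial expansion; a related expansion, for a restricted range of moments, is credited to Kannan in~\cite{H}. Our contribution is the short route from these tools to the theorem.

\section{System Model}
Let $1\le K\le N$ and let $\bm x\in\real^N$ be $K$-sparse. Fix integers $0=t_0<t_1<\dots<t_s=T$. Phase $j\in\{1,\dots,s\}$ consists of the $\tau_j=t_j-t_{j-1}$ times $t$ with $t_{j-1}<t\le t_j$. Its data are a matrix $\bm\Phi_j\in\real^{M_j\times N}$ and the vector $\bm y_j=\bm\Phi_j\bm x$. Starting from a fixed $\bm x^0\in\real^N$, SIHT computes, for $t$ in phase $j$,
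\[
\bm x^t=H_K\big(\bm x^{t-1}+\bm\Phi_j^\top(\bm y_j-\bm\Phi_j\bm x^{t-1})\big).
\]
Here $H_K(\bm v)$ keeps $K$ entries of $\bm v$ of largest magnitude and sets the others to zero. Thus it is a $K$-sparse vector nearest to~$\bm v$.

\section{Setting and Notations}
As in~\cite{M}, $\bm\Phi_j=\bm A_j/\sqrt{M_j}$, where the $\bm A_j$ are independent and each has i.i.d.\ entries of variance $1$ that are subgaussian with parameter $c$. Following~\cite{FR}, this means that an entry $\xi$ satisfies $\E e^{\theta\xi}\le e^{c\theta^2}$ for all real $\theta$, which forces $\E\xi=0$ and $c\ge1/2$. We use two textbook facts.

First, let $Z$ be the inner product of a row of $\bm A_j$ with a fixed unit vector. Then $\E Z^2=1$ and $\E e^{\theta Z}\le e^{c\theta^2}$, so $\Prob(Z^2>r)\le2e^{-r/(4c)}$ for $r>0$~\cite[proof of Lemma~5.5]{V}. Integrating against $mr^{m-1}dr$ gives
\begin{equation}\label{eq:subg}
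\E Z^{2m}\le2(4c)^m m!,\qquad m=1,2,\dots
\end{equation}

Second, every $d$-dimensional subspace $V\subseteq\real^N$ contains a set $U_V$ of at most $9^d$ unit vectors such that
\begin{equation}\label{eq:net}
\inprod{\bm v}{\bm G\bm w}\le2\norm{\bm v}\norm{\bm w}\max_{\bm u\in U_V}|\inprod{\bm u}{\bm G\bm u}|
\end{equation}
for all symmetric $\bm G$ and all $\bm v,\bm w\in V$. This is~\cite[Lemmas~5.2 and~5.4]{V}, applied to a $1/4$-net of the unit sphere of $V$ and the compression of $\bm G$ to $V$.

For any three $K$-element subsets of $\{1,\dots,N\}$, form the subspace $V$ spanned by the coordinate vectors they index together with $\bm x^0$. Let $U$ be the union of the corresponding sets $U_V$, and put
\[
\Delta_j=\max_{\bm u\in U}\big|\norm{\bm\Phi_j\bm u}^2-1\big|,\qquad L=3K\ln(3Ne/K).
\]
The set $U$ is deterministic, so the $\Delta_j$ are independent. Since $\binom NK\le(Ne/K)^K$ and $9\le(Ne/K)^{3K}$,
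\begin{equation}\label{eq:size}
|U|\le\binom NK^{3}9^{3K+1}\le(3Ne/K)^{6K}=e^{2L}.
\end{equation}

\section{Main Results}
Write $\bm h^t=\bm x^t-\bm x$. Let $t$ lie in phase $j$ and put $\bm G=\bm I-\bm\Phi_j^\top\bm\Phi_j$, so that $\bm x^t=H_K(\bm x+\bm G\bm h^{t-1})$. As $\bm x$ is $K$-sparse, it is no nearer to $\bm x+\bm G\bm h^{t-1}$ than $\bm x^t$ is. In other words, $\norm{\bm h^t-\bm G\bm h^{t-1}}\le\norm{\bm G\bm h^{t-1}}$. One of the subspaces $V$ above contains $\bm x$, $\bm x^{t-1}$ and $\bm x^t$, so squaring and using~\eqref{eq:net} gives
\[
\norm{\bm h^t}^2\le2\inprod{\bm h^t}{\bm G\bm h^{t-1}}\le4\Delta_j\norm{\bm h^t}\norm{\bm h^{t-1}}.
\]
Hence $\norm{\bm h^t}\le4\Delta_j\norm{\bm h^{t-1}}$, and
\begin{equation}\label{eq:product}
2^T\norm{\bm h^T}\le\norm{\bm h^0}\prod_{j=1}^s(8\Delta_j)^{\tau_j}.
\end{equation}

To control this product we need just one estimate, proved in Appendix~\ref{app:moment}. For every unit vector $\bm u$ and integer $n\ge1$,
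\begin{equation}\label{eq:moment}
\E\Big[\big(\norm{\bm\Phi_j\bm u}^2-1\big)^{2n}\Big]\le\bigg(\frac{128c^2\,n(M_j+n)}{M_j^2}\bigg)^{n}.
\end{equation}

Let $p_j=\tau_j/T$ and $\bar p=\max_jp_j$. The weighted means of the sample sizes and the \emph{dynamic sample complexity} of~\cite{M} are
\[
a_M=\sum_{j=1}^sp_jM_j,\quad g_M=\prod_{j=1}^sM_j^{p_j},\quad\mathcal M_d=\frac{g_M^2}{s\bar p\,a_M}.
\]

\begin{thm}\label{thm:main}
Put $\widetilde c=2^{-13}c^{-2}$, $C_1=C_3=96/\widetilde c$ and $C_2=288/\widetilde c$. Suppose that $0<\epsilon<1$ and
\begin{equation}\label{eq:old}
\mathcal M_d\ge C_1\ln(6K)+C_2K\ln\frac{3Ne}{K}+C_3\ln\frac1\epsilon,
\end{equation}
or merely that
\begin{equation}\label{eq:new}
\frac{g_M^2}{a_M}\ge C_2K\ln\frac{3Ne}{K}+C_3\,s\bar p\ln\frac1\epsilon.
\end{equation}
Then
\[
\Prob\big(\norm{\bm x^T-\bm x}\le2^{-T}\norm{\bm x^0-\bm x}\big)>1-\epsilon^s.
\]
\end{thm}

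Condition~\eqref{eq:old} implies~\eqref{eq:new} because $s\bar p\ge1$. The proof is in Appendix~\ref{app:main}. Three comments relate the statement to~\cite{M}.

{\bf 1)} Under~\eqref{eq:old}, this is the main theorem of~\cite{M}, whose statement asks only that $\widetilde c$ depend on $c$ alone. Our value of $\widetilde c$ is chosen for easy arithmetic, and we claim no numerical improvement in it.

{\bf 2)} Condition~\eqref{eq:new} can be much weaker than~\eqref{eq:old}. Suppose that all $M_j$ equal $M$ and that one phase occupies half of the horizon. Then~\eqref{eq:old} forces $M\ge(s/2)C_2K\ln(3Ne/K)$. By~\eqref{eq:new}, the failure probability is below $\eta\in(0,1)$ as soon as $M\ge C_2K\ln(3Ne/K)+(C_3/2)\ln(1/\eta)$, however many phases there are.

{\bf 3)} The starting point $\bm x^0$ need not be sparse. Also, the $\Delta_j$ do not depend on $\bm x$, so the proof gives a single event on which the conclusion holds for all $K$-sparse $\bm x$.

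\section{Conclusions}
The recovery guarantee for SIHT follows from one moment bound per phase and one use of Markov's inequality. The bound~\eqref{eq:moment} holds whether $M_j$ is larger or smaller than $n$, so phases with few measurements need no separate treatment. It also explains the form of the dynamic sample complexity. When the factors $(M_j+n)/M_j^2$ are multiplied over the phases, the denominators produce $g_M^2$ and the numerators produce at most $a_M+n$.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Put $B=2^{16}c^2$ and $n=\lceil L+s\bar p\ln(1/\epsilon)\rceil$. The right side of~\eqref{eq:new} equals $12B(L+s\bar p\ln(1/\epsilon))$ and $L\ge1$, so $g_M^2/a_M\ge6Bn$. In particular $n\le a_M$, as $g_M\le a_M$ and $B\ge1$.

By~\eqref{eq:size}, $\Delta_j^{2n}$ is a maximum of at most $e^{2n}\le8^n$ terms. Bounding it by their sum and using~\eqref{eq:moment}, we get
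\begin{equation}\label{eq:phase}
\E\big[(8\Delta_j)^{2n}\big]\le\bigg(\frac{Bn(M_j+n)}{M_j^2}\bigg)^n.
\end{equation}

By~\eqref{eq:product}, the failure event $F=\{2^T\norm{\bm h^T}>\norm{\bm h^0}\}$ implies $\prod_j(8\Delta_j)^{2np_j/\bar p}>1$. Therefore
\begin{align*}
\Prob(F)&\le\prod_{j=1}^s\E\big[(8\Delta_j)^{2np_j/\bar p}\big]\\
&\le\prod_{j=1}^s\bigg(\frac{Bn(M_j+n)}{M_j^2}\bigg)^{np_j/\bar p}\\
&\le\bigg(\frac{Bn(a_M+n)}{g_M^2}\bigg)^{n/\bar p}\le3^{-n/\bar p}<\epsilon^s.
\end{align*}
The first line is Markov's inequality and independence. The second is Jensen's inequality, valid as $p_j/\bar p\le1$, followed by~\eqref{eq:phase}. The third uses, in order, the AM--GM inequality $\prod_j(M_j+n)^{p_j}\le a_M+n$, the bounds $n\le a_M$ and $g_M^2\ge6Bna_M$, and $n>s\bar p\ln(1/\epsilon)$.\hfill$\blacksquare$

\section{Proof of Inequality~\eqref{eq:moment}}\label{app:moment}
Write $M=M_j$ and let $Z_1,\dots,Z_M$ be the entries of $\bm A_j\bm u$, which are i.i.d. Then
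\[
W:=M\big(\norm{\bm\Phi_j\bm u}^2-1\big)=\sum_{i=1}^M(Z_i^2-1).
\]
Let $(Z_i')$ be an independent copy of $(Z_i)$ and put $Y_i=Z_i^2-(Z_i')^2$. The odd moments of $Y_i$ vanish by symmetry. Since $|Y_i|\le\max\{Z_i^2,(Z_i')^2\}$, inequality~\eqref{eq:subg} gives, for $k\ge1$,
\[
\E Y_i^{2k}\le2\,\E Z_i^{4k}\le4(4c)^{2k}(2k)!\le(8c)^{2k}(2k)!.
\]
The final bound also holds for $k=0$. Now $W$ is the conditional mean of $\sum_iY_i$ given $(Z_i)$. By Jensen's inequality and the multinomial theorem,
\begin{align*}
\E W^{2n}\le\E\Big(\sum_iY_i\Big)^{2n}
&=(2n)!\sum_{k_1+\dots+k_M=n}\ \prod_{i=1}^M\frac{\E Y_i^{2k_i}}{(2k_i)!}\\
&\le(2n)!\binom{M+n-1}{n}(8c)^{2n},
\end{align*}
because the sum, over nonnegative integers $k_i$, has $\binom{M+n-1}{n}$ terms, each at most $(8c)^{2n}$. Finally, $\binom{M+n-1}{n}\le(M+n)^n/n!$ and $(2n)!/n!\le(2n)^n$. Hence $\E W^{2n}\le\big(128c^2n(M+n)\big)^n$, and division by $M^{2n}$ gives~\eqref{eq:moment}.\hfill$\blacksquare$

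\end{document}
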